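# One Screen for Every Budget: The Price of Universality in Attention-Constrained Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In attention-constrained inference, a screen carrying $J$ nats per record ranks $K$ records, a fraction $p$ of which are informative, and the top $B$ are verified. The JaKoB law bounds the resulting gain one budget at a time. We ask how much information a *single* screen needs to match, at every $B$, the best screen of quality $J$ designed for that $B$. We determine the required multiple of $J$ up to an absolute additive constant, for all $p\le1/2$, all $J$ and $K$, and every interval of budgets up to $K/2$. For the full interval, with $J\le p$ and $K\ge1/J$, it is $\frac14\ln(p/J)+\ln\ln(1/p)+O(1)$. In the large-pool limit, the extra information is exactly an integral of Chernoff information. Finally, scoring records jointly and verifying them sequentially, which gains nothing asymptotically at any one large budget, does lower this price. Under weak screening it reduces the coefficient $1/4$, though not below $1/(2\pi)$.

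## 1 Introduction

### 1.1 Background and key problem

L. You [1] introduced attention-constrained inference (ACI) to model systems that can score many records but check only a few. The JaKoB law of that paper says that screening adds at most order $\sqrt{JKB}$ informative records to the $pB$ found by blind verification. It is displayed as a curve of gain against $B$, with $J$ and $K$ held fixed [1, Fig. 1].

The best screen at one point of this curve need not be good at another. A ranking, however, is usually published once and read to many depths. One user checks the first result, while an audit team checks ten thousand. This leads to our question:

> Can one screen follow the optimal throughput curve across all verification budgets? If not, how much extra information does it need, and how close can it come without any?

### 1.2 Main contributions

**A two-term law.** To deliver a fraction $\rho$ of the optimal screening gain at every budget in an interval, a screen needs information

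$$
J\,\bigl(A\rho^2+L\rho\bigr),
$$

up to an error that is uniform in all model parameters (Theorems 3 and 4). The coefficients are explicit and come from the two sides of the crossover budget $JK/p$.

- *Larger budgets* contribute $A$, which is one quarter of the logarithm of their range.
- *Smaller budgets* contribute $L$, which is doubly logarithmic and grows up to $\ln\ln(1/p)$.

**An exact formula and the optimal tail.** For large pools, the extra information is the area under the Chernoff information between the hit rates of verified and discarded records (Theorem 6). Under weak screening, the best universal score has tail exponent $2$ across the budget range (Proposition 7). The Pareto scores of [1], with exponent above $3$, lose a polynomial factor.

**Feedback lowers the price.** Suppose the screen may describe the whole pool and each verification may depend on earlier outcomes. The logarithmic price persists under weak screening, but its coefficient becomes strictly smaller (Theorem 10).

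### 1.3 Paper organization

Earlier work is reviewed in Section 2, and the problem is set up in Section 3. The results are stated in Section 4 and discussed in Section 5. The proofs are in Appendix A.

## 2 Related Work

### 2.1 Information bounds on selection

The converse in [1] is related to the selection-bias bounds of Russo and Zou [2]. Zhang et al. [3] give a similar square-root ceiling for adaptively acquired evidence, and Mullhaupt and Peng [4] bound ROC curves by $f$-divergences. These bounds treat each operating point separately. We study the cost of reaching many operating points at once.

### 2.2 Least upper bounds of channels

The closest earlier work is by Liu, Hassani and Urbanke [5]. They construct the least channel that is upgraded with respect to all binary-input symmetric channels of a given capacity, and evaluate its capacity numerically. The existence of such suprema reflects the lattice structure of the convex order [6]. Our large-pool optimizer is an object of this kind, for an arbitrary prior and a restricted range of budgets. To our knowledge, the Chernoff formula for its information and the finite-pool law are new. Successive refinement [7] has a related aim, but its decoders receive different amounts of information, whereas ours all see the same screen.

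### 2.3 Variance analogues and feedback

Under weak screening, mutual information behaves like a variance. The supremum in convex order of all laws with given mean and variance is known to be a scaled Student distribution with two degrees of freedom [8, 9], and our coefficient $1/4$ reflects the constant in Hardy's inequality [10]. The term $L$ has no counterpart in that setting. With feedback, the kernel of Hilbert's inequality replaces that of Hardy's. Our feedback construction borrows from bits-back coding [11] the idea of recovering information from choices that the receiver did not need.

## 3 System Model

Logarithms are natural and information is in nats, whereas [1] uses bits. The letter $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute unless a subscript says otherwise.

### 3.1 Screening and verification

**Assumption 1 (Haystack model with decoupled claims [1]).** The types $T_1,\dots,T_K$ are i.i.d. Bernoulli$(p)$, with $0<p\le1/2$. A *screen* is a channel $T\mapsto Z$ applied independently to each record. The records carry i.i.d. claims, independent of the types and screening outputs. Verification reveals a record's type and, if the type is $1$, gives information $I_{\rm ver}$ about its claim.

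The throughput is then $I_{\rm ver}$ times the expected number of informative records verified. It is maximized by verifying the $B$ largest scores $\eta_i=\mathbb P(T_i=1\mid Z_i)$ [1, Appendices A and B]. We write it as $I_{\rm ver}(pB+\Lambda_Z(B))$, where

$$
\Lambda_Z(B):=\mathbb E\sum_{i=1}^B(\eta_{(i)}-p)
$$

is the *leverage* of the screen. For $J>0$, the best leverage of a screen tailored to $B$ is

$$
\Lambda^\star(B):=\sup\{\Lambda_Z(B):\ \mathrm I(T;Z)\le J\}.
$$

### 3.2 Universal screens

**Definition 2 (Price of universality).** Fix integers $1\le B_1\le B_2\le K/2$ and let $0<\rho\le1$. A screen is *$\rho$-universal* if $\Lambda_Z(B)\ge\rho\Lambda^\star(B)$ for all $B_1\le B\le B_2$. Let $\Psi(\rho)$ be the infimum of $\mathrm I(T;Z)/J$ over such screens. Let $\rho^\star$ be the supremum of those $\rho$ for which some $\rho$-universal screen has $\mathrm I(T;Z)\le J$.

### 3.3 Leverage curves

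Let $d(\cdot\|\cdot)$ be the binary relative entropy and put $\varphi(x):=d(p+x\|p)$. If $\eta^\downarrow$ is the decreasing quantile function of the score, the *leverage curve* is

$$
\lambda(\alpha):=\int_0^\alpha(\eta^\downarrow(u)-p)\,du .
$$

It is concave, vanishes at $0$ and $1$, and has slopes in $[-p,1-p]$. We call such functions *admissible*. Each one comes from a screen: take $Z$ uniform on $[0,1]$ and $\mathbb P(T=1\mid Z=u)=p+\lambda'(u)$.

In this representation, a record is verified when its $Z$ lies below the $B$-th smallest of the other $K-1$ values. Therefore

$$
\mathrm I(T;Z)=\mathcal I(\lambda):=\int_0^1\varphi(\lambda')\,du,\qquad
\Lambda_Z(B)=K\,\mathbb E\lambda(U_B),\quad U_B\sim\mathrm{Beta}(B,K-B).\tag{1}
$$

By Jensen's inequality, the cheapest curve through $(\alpha,y)$ is the tent with that apex. Its information is

$$
I_2(\alpha,y):=\alpha\,\varphi\Bigl(\frac y\alpha\Bigr)+(1-\alpha)\,\varphi\Bigl(\frac{-y}{1-\alpha}\Bigr).
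$$

The *frontier* $f(\alpha)$ is the largest $y\le\min\{(1-p)\alpha,\ p(1-\alpha)\}$ with $I_2(\alpha,y)\le J$. Every curve with $\mathcal I(\lambda)\le J$ lies below $f$. Since $I_2$ is jointly convex, $f$ is concave and hence admissible.

## 4 Main Theoretical Results

Put $j:=J/p$, $\tau:=\max\{1,j\}$ and $W:=[B_1/K,\,B_2/K]$. Define

$$
A:=\int_{W\cap[j,\,1]}\frac{d\alpha}{4\alpha},\qquad
L:=\int_{W\cap[J,\ je^{-\tau}]}\frac{d\alpha}{\alpha\ln(j/\alpha)},\tag{2}
$$

where an interval with reversed endpoints is empty.

### 4.1 A tradeoff between information and budget range

**Theorem 3 (Converse).** For all parameters in Definition 2,

$$
\Psi(\rho)\ \ge\ A\rho^2+L\rho-C\rho\ln\ln(16/\rho).
$$

The two terms have different origins. Above the crossover $\alpha=j$, a tailored screen moves the posterior only moderately, so information is quadratic in leverage. Below it, the screen multiplies the hit rate by a large factor, and information is nearly linear in leverage.

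### 4.2 Achievability with a single ranking

**Theorem 4 (Achievability).** For all parameters in Definition 2,

$$
\Psi(\rho)\ \le\ A\rho^2+L\rho+C\rho .
$$

The screen follows $\rho f$ across $W$ and is cut off outside it. A correction at each end compensates for the fluctuations of $U_B$, so the guarantee holds exactly, even for $B=1$.

**Corollary 5 (The price of universality).** We have $\Psi(1)=A+L+O(1)$. In particular, if $B_1=1$, $B_2=\lfloor K/2\rfloor$, $J\le p$ and $K\ge1/J$, then

$$
\Psi(1)=\tfrac14\ln\frac pJ+\ln\ln\frac1p+O(1).
$$

Along any sequence of parameters with $A+L\to\infty$,

$$
\rho^\star=\frac{2+o(1)}{L+\sqrt{L^2+4A}}.
$$

Thus one screen of quality $J$ can stay within a constant factor of the optimal leverage if and only if $A+L$ is bounded.

### 4.3 The large-pool limit and the optimal tail

Admissible curves are $1$-Lipschitz. So if $K\to\infty$ and $B/K\to\alpha$, then (1) gives $\Lambda_Z(B)/K\to\lambda(\alpha)$ and $\Lambda^\star(B)/K\to f(\alpha)$. The tailored screen has hit rates

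$$
q(\alpha):=p+\frac{f(\alpha)}\alpha,\qquad r(\alpha):=p-\frac{f(\alpha)}{1-\alpha}
$$

among verified and discarded records. Their Chernoff information $\mathrm{Ch}(q,r)$ is the common value of $d(s\|q)$ and $d(s\|r)$ at the unique $s\in[r,q]$ where the two agree [12, §11.9].

**Theorem 6 (Exact price).** Let $0<a<b<1$, and suppose that $q<1$ and $r>0$ on $[a,b]$. Then

$$
\min\{\mathcal I(\lambda):\ \lambda\text{ admissible},\ \lambda\ge f\text{ on }[a,b]\}
=J+\int_a^b\mathrm{Ch}\bigl(q(\alpha),r(\alpha)\bigr)\,d\alpha .
$$

The minimum is attained by the curve $f_{a,b}$ that equals $f$ on $[a,b]$ and is affine on $[0,a]$ and on $[b,1]$.

**Proposition 7 (Weak screening).** Fix $p$ and $0<a<b<1$. Let $\rho_\infty$ be the largest $\rho$ such that some admissible curve with $\mathcal I(\lambda)\le J$ has $\lambda\ge\rho f$ on $[a,b]$. It is attained by $\rho_\infty f_{a,b}$, and

$$
\lim_{J\to0}\rho_\infty=\Bigl(1+\frac14\ln\frac{b(1-a)}{a(1-b)}\Bigr)^{-1/2}.
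$$

For $\alpha\in(a,b)$, the centered score $\eta^\downarrow(\alpha)-p$ of this screen is asymptotically proportional to $(1-2\alpha)/\sqrt{2\alpha(1-\alpha)}$. This is the upper $\alpha$-quantile of Student's distribution with two degrees of freedom.

For comparison, the logit score $G$ of [1] attains the fraction $m_G(\alpha)\sqrt{\alpha/(1-\alpha)}$ in this limit, where $m_G$ is its upper-tail mean. For a Pareto exponent $\nu>3$, this is of order $\alpha^{1/2-1/\nu}$. On the range $[10^{-6},10^{-1}]$, a Gaussian score guarantees about $0.5\%$ of the tailored leverage, while the optimal score guarantees about $51\%$.

### 4.4 Pooled screening and verification feedback

We now enlarge the model in two ways. A *pooled screen* is any channel $T^K\mapsto Z$, and its quality is $\mathrm I(T^K;Z)/K$. A *sequential policy* verifies $B$ distinct records, choosing each from $Z$ and the types already revealed. Leverage is still the expected number of hits minus $pB$.

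**Remark 8 (What these extensions cannot do).**

1. Feedback alone is useless, because under a record-wise screen the types are conditionally independent.
2. Pooling alone obeys Theorem 3. For a uniform index $i$, the pair $(i,Z)$ is a screen for $T_i$ with information at most $\mathrm I(T^K;Z)/K$. If $\lambda$ is its curve, the pooled leverage is at most $K\lambda(B/K)$. The converse uses nothing more.
3. At a single budget, both together give leverage $\Lambda\le Kf(B/K)$ at quality $J$. To see this, continue the policy through all $K$ records. The chain rule and Jensen's inequality give $\mathrm I(T^K;Z)\ge K I_2(B/K,\Lambda/K)$. A record-wise screen already attains a fraction $1-B^{-1/2}$ of this bound, by (8) below.

With several budgets the situation changes, because the verified sets need no longer be nested. The next lemma limits the effect.

**Lemma 9 (Covariance of two policies).** Run two deterministic sequential policies, with budgets $B$ and $B'$, on the same i.i.d. Bernoulli$(p)$ types. Let $M$ and $M'$ be the sums of $T_i-p$ over their verified sets. Then

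$$
\mathbb E[MM']\le p(1-p)\,\frac{2BB'}{B+B'}.
$$

For nested sets, the harmonic mean would be replaced by $\min\{B,B'\}$.

Now take $B_1=1$ and $B_2=\lfloor K/2\rfloor$. Corollary 5 gives $\Psi(1)=\frac14\ln K+O(1)$ whenever $J\le p/K$. Let $\Psi^{\rm fb}$ be the infimum of $\mathrm I(T^K;Z)/(KJ)$ over pooled screens that admit, for each $B\le K/2$, a sequential policy with leverage at least $\Lambda^\star(B)$.

**Theorem 10 (Feedback reduces the price but does not remove it).** There is an absolute constant $c>0$ such that, for every $p\le1/2$ and $K\ge2$,

$$
\frac{\ln K}{2\pi}-C\ \le\ \liminf_{J\to0}\Psi^{\rm fb}\ \le\ \limsup_{J\to0}\Psi^{\rm fb}\ \le\ \Bigl(\frac14-c\Bigr)\ln K+C_p .
$$

In the construction, the types in an early block determine which of two later blocks ranks higher. A small-budget user verifies the early block first and so loses nothing. A large-budget user will verify both later blocks anyway. By verifying them first, that user learns something about the early block and can skip it when it looks poor.

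## 5 Discussion and Conclusion

The optimal throughput curve is an envelope of many different screens. Following it with one screen costs a factor $A+L+O(1)$ in information.

### 5.1 Design principles

The value of a heavy tail depends on the range of budgets to be served. For one known budget in a large pool, a two-valued score is optimal. For a wide range under weak screening, the right tail exponent is $2$. Theorem 10 adds that a ranked list is not the most efficient way to serve users who verify to different depths.

### 5.2 Limitations and open directions

We assume decoupled claims, so that throughput is linear in the number of hits. With a shared latent state the gain saturates, and the price may be smaller. We also optimize over all channels of a given quality, and a real scoring pipeline may realize only some of them.

Theorem 10 is not sharp. It takes $J\to0$ with $K$ fixed, and the value of $c$ that our proof gives is extremely small. Whether the coefficient $1/(2\pi)$ is attainable remains open.

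## Appendix A: Proofs for Section 4

We use the notation

$$
v:=p(1-p),\quad \sigma:=\sqrt{2vJ},\quad \ell:=\ln\frac1p,\quad t=t(\alpha):=\ln\frac j\alpha,\quad F(\alpha):=p\alpha+f(\alpha).
$$

Note that $J\le\sigma\sqrt j\le\sqrt2\,J$, that $p\alpha=Je^{-t}$, and that $F(\alpha)\le\min\{\alpha,p\}$. In the variable $t$, the coefficient $L$ is the integral of $dt/t$ over $t(W)\cap[\tau,\ell]$.

### A.1 Estimates for the frontier

For $x\in[-p,1-p]$ and $s=p+x$, we have

$$
s\ln\frac sp-x\ \le\ \varphi(x)\ \le\ s\ln\frac sp+2p\,\mathbf 1\{x<0\},\tag{3}
$$

$$
\varphi(x)=\frac{x^2}{2v}\Bigl(1+O\Bigl(\frac{|x|}p\Bigr)\Bigr),\qquad
\varphi(x)\asymp|x|\ln\Bigl(1+\frac{|x|}p\Bigr).\tag{4}
$$

Here (3) follows by bounding the term $(1-s)\ln\frac{1-s}{1-p}$ of the relative entropy. For (4), use $\varphi''(x)=1/(s(1-s))$ and $\varphi(x)\le x^2/v$, together with (3) when $x>p$. Since $\alpha\varphi(f/\alpha)\le J$, we obtain

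$$
F\Bigl(\ln\frac F{p\alpha}-1\Bigr)\le J,\qquad f\ln\Bigl(1+\frac f{p\alpha}\Bigr)\le CJ.\tag{5}
$$

We also use the entropy form of Bernstein's inequality [13, §§2.4, 2.8 and Lemma 4.18]. If $|X|\le\beta$ and $\mathbb E_PX=0$, then for every law $Q$,

$$
\mathbb E_QX\le\sqrt{2\,\mathrm{Var}_P(X)\,\mathrm{KL}(Q\|P)}+\tfrac\beta3\,\mathrm{KL}(Q\|P).\tag{6}
$$

**Lemma 11 (Size of the frontier).**

- (a) $f(\alpha)\le\sigma\sqrt\alpha+J/3$.
- (b) If $\alpha\le1/2$, then $f(\alpha)\ge\sigma\sqrt\alpha\,\bigl(1-C\alpha-C\sqrt{j/\alpha}\bigr)$.
- (c) If $t\ge1$, then $F(\alpha)\le J/t+CJt^{-3/2}$.
- (d) If $\tau\le t\le\ell$, then $f(\alpha)\ge J/t-CJ/t^2$.

*Proof.* (a) Represent a screen with $Z$ uniform. Apply (6) to $X=(T-p)\mathbf 1\{Z\le\alpha\}$, with $Q$ the joint law and $P$ the product of its marginals.

(b) Put $\epsilon=C(\alpha+\sqrt{j/\alpha})$ with $C$ large. We may assume $\epsilon<1$. Then $y=\sigma\sqrt\alpha(1-\epsilon)$ satisfies

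$$
\frac y{1-\alpha}\le\frac y\alpha\le p\sqrt{2j/\alpha}\le p,
$$

so $y$ is in the allowed range. By (4),

$$
I_2(\alpha,y)=J(1-\epsilon)^2\bigl(1+O(\alpha+\sqrt{j/\alpha})\bigr)\le J.
$$

(c) For $1\le t\le4$, part (a) gives $F\le3J$. For $t>4$, either $F\le J/t$, or (5) gives $F\cdot(t-1-\ln t)\le J$.

(d) Put $h=J/(t+2)$ and $y=h-p\alpha$. We have $h\le p$ because $t\ge j$, and $h\le J\le\alpha$ because $t\le\ell$. If $y\ge0$, then (3) gives $\alpha\varphi(y/\alpha)\le ht$. By convexity, the other term of $I_2$ is at most $y\varphi(-p)/p\le2h$. Hence

$$
f(\alpha)\ge y=\frac J{t+2}-Je^{-t},
$$

and this also holds trivially if $y<0$. ∎

### A.2 Proof of Theorem 3

Let $\lambda$ be the curve of a $\rho$-universal screen. For $\alpha=B/K\le1/2$, the tent with apex $(\alpha,f(\alpha))$ is at least $f(\alpha)(1-|u-\alpha|/\alpha)$ at each $u$. The variable $U_B$ has mean $\alpha$ and variance at most $\alpha/K$. Therefore

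$$
\Lambda^\star(B)\ge(1-B^{-1/2})\,Kf(B/K).\tag{8}
$$

Jensen's inequality gives $K\lambda(B/K)\ge\Lambda_Z(B)\ge\rho\Lambda^\star(B)$ for $B_1\le B\le B_2$.

For any $u\in W$, put $u'=\lceil Ku\rceil/K\in W$. By concavity, $\lambda(u)\ge\lambda(u')u/u'$ and $f(u')\ge f(u)(1-u')/(1-u)$. It follows that

$$
\lambda(u)\ge\rho f(u)\Bigl(1-\frac C{\sqrt{Ku}}\Bigr),\qquad u\in W.\tag{9}
$$

The convex conjugate of $\varphi$ is $\psi(\theta)=\ln(1-p+pe^\theta)-p\theta$. For $\theta\ge0$, it satisfies $\psi(\theta)\le v\theta^2e^\theta/2$ and $\psi(\theta)\le pe^\theta$. Let $\mu$ be a finite measure on $W$ and put $\theta(u)=\mu([u,1])$. Fenchel's inequality and Fubini's theorem give

$$
\mathcal I(\lambda)\ge\int\lambda\,d\mu-\int_0^1\psi(\theta(u))\,du.\tag{10}
$$

We take $\mu=\mu_1+\mu_2$, with corresponding functions $\theta_1$ and $\theta_2$. Each part is zero if its interval below is empty.

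*Larger budgets.* Write $[a,b]=W\cap[j,1]$ and $\kappa=\rho\sigma/(2v)$. Define $\mu_1$ by

$$
\theta_1(u)=\frac{\kappa}{\sqrt{\max\{u,a\}}}\,\mathbf 1\{u\le b\}.
$$

Then $\theta_1(u)\le\sqrt{j/\max\{u,a\}}\le1$. The measure $\mu_1$ has density $\kappa u^{-3/2}/2$ on $[a,b]$ and an atom at $b$, whose contribution is nonnegative. Since $a\ge\max\{j,1/K\}$, Lemma 11(b) and (9) give

$$
\int\lambda\,d\mu_1\ge\frac{\rho^2J}2\int_a^b\Bigl(1-Cu-C\sqrt{\frac ju}-\frac C{\sqrt{Ku}}\Bigr)\frac{du}u\ge\rho^2J(2A-C).
$$

On the other hand,

$$
\int_0^1\psi(\theta_1)\,du\le\frac{v\kappa^2}2\Bigl(\ln\frac ba+C\Bigr)\le\rho^2J(A+C).
$$

*Smaller budgets.* Write $[t_0,t_1]=t(W)\cap[\tau+2+2\ln(1/\rho),\ \ell]$. Raising the lower limit from $\tau$ removes at most $\ln(3+2\ln(1/\rho))$ from $L$.

Let $\mu_2$ have density $1-2/t$ with respect to $dt$ on $[t_0,t_1]$. On this interval $Ku\ge e^{t_1-t}$. Lemma 11(d) and (9) give

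$$
\int\lambda\,d\mu_2\ge\rho J\int_{t_0}^{t_1}\Bigl(1-\frac Ct-Ce^{-(t_1-t)/2}\Bigr)\frac{dt}t\ge\rho J\bigl(L-C\ln\ln(16/\rho)\bigr).
$$

The function $\theta_2$ vanishes for $t\le t_0$. For $t>t_0$ it satisfies $e^{\theta_2}\le e^{t-t_0}(t_0/t)^2$. Since $p\,|du|=Je^{-t}dt$,

$$
\int_{t>t_0}\psi(\theta_1+\theta_2)\,du\le eJe^{-t_0}\int_{t_0}^\infty\frac{t_0^2}{t^2}\,dt=eJt_0e^{-t_0}\le C\rho J.
$$

Substituting these four bounds into (10) proves the theorem. ∎

### A.3 Proof of Theorem 4

We first show how to cap the initial slope of a curve without losing leverage.

**Lemma 12 (Cutting one end).** Let $p\in(0,1)$ and let $\lambda$ be admissible. Let $0<\delta<a<1$ satisfy $\frac a{1-a}=\frac{9\delta}{1-\delta}$, and suppose $\lambda(a)\le p(1-a)/2$. Then there is an admissible $\tilde\lambda$ with

$$
\tilde\lambda(u)\le\min\Bigl\{\lambda(u)+\lambda(\delta)\frac{1-u}{1-\delta},\ \ 2\lambda(\delta)\frac u\delta\Bigr\}\le2\lambda(u),
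$$

such that $\mathbb E\tilde\lambda(U_B)\ge\mathbb E\lambda(U_B)$ whenever $B-\frac12\ge(K+1)a$.

*Proof.* The ratio $\lambda(u)/(1-u)$ is nondecreasing and at most $p$. Put

$$
\epsilon=\frac{\lambda(\delta)}{p(1-\delta)},\qquad
\lambda_\epsilon(u)=(1-\epsilon)\lambda(u)+\epsilon p(1-u),\qquad
m=\min\Bigl\{1-p,\ \frac{2\lambda(\delta)}\delta\Bigr\}.
$$

Let $\tilde\lambda(u)=\min\{\lambda_\epsilon(u),mu\}$. This curve is admissible and satisfies the first inequality. The second follows from concavity, applied separately on $[0,\delta]$ and $[\delta,1]$.

Note that $\lambda_\epsilon\ge\lambda$. If $m=1-p$, then $\tilde\lambda\ge\lambda$ everywhere and we are done. Otherwise $\lambda_\epsilon(\delta)\le m\delta$, so $\tilde\lambda=\lambda_\epsilon$ on $[\delta,1]$. Hence

$$
\tilde\lambda(u)-\lambda(u)\ge\epsilon p(1-u)\Bigl(\tfrac12\mathbf 1\{\delta<u\le a\}-\mathbf 1\{u\le\delta\}\Bigr).
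$$

It remains to show that the measure $u^{B-1}(1-u)^{K-B}du$ gives $[0,a]$ at least three times the mass of $[0,\delta]$. In the variable $\ln\frac u{1-u}$, its density has logarithmic derivative $B-(K+1)u$, which is at least $1/2$ for $u\le a$. Translation by $\ln9$ maps the smaller interval onto the larger one and multiplies the density by at least $3$. ∎

*Construction.* If $J>1/64$, use $\rho$ times the curve of the perfect screen. By convexity, its information is at most $\rho\ln2\le45\rho J$. So assume $J\le1/64$, and set

$$
a=\min\Bigl\{\frac{B_1-1/2}{K+1},\ e^{-2j-2}\Bigr\},\qquad
a'=\max\Bigl\{\frac{B_2+3/2}{K+1},\ 32J\Bigr\}\le\frac56 .
$$

Let $\delta$ have one ninth of the odds of $a$, and let $b$ have nine times the odds of $a'$. Then $\delta\ge a/9$ and $b\le\min\{9a',45/46\}$.

The first bound in (5) forces $F(a)\le p/2$, so $f(a)\le p(1-a)/2$. Lemma 12 therefore applies to $f$ and gives a curve $f_1\le2f$. By Pinsker's inequality, $f(a')\le\sqrt{Ja'/2}\le a'/8$, so $f_1(a')\le(1-p)a'/2$.

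We may now apply Lemma 12 to $u\mapsto f_1(1-u)$, with $(p,B,a,\delta)$ replaced by $(1-p,\,K-B,\,1-a',\,1-b)$. Reflecting back gives an admissible curve $g$ with

$$
g(u)\le4\min\Bigl\{f(u),\ f(\delta)\frac u\delta,\ f(b)\frac{1-u}{1-b}\Bigr\}\quad\text{on }[0,1],\tag{11}
$$

$$
g(u)\le f(u)+f(\delta)+2f(b)\frac ub\quad\text{on }[\delta,b].\tag{12}
$$

For $B_1\le B\le B_2$ we have $K\,\mathbb Eg(U_B)\ge K\,\mathbb Ef(U_B)\ge\Lambda^\star(B)$. Thus $\rho g$ is $\rho$-universal. We bound $\mathcal I(\rho g)$ in three parts, using $\varphi(\rho x)\le\rho\varphi(x)$ in the first two.

*The ends.* By (11), $g'\ge-184f(b)$. So (4) and (5) show that $\varphi(g')\le CJ$ wherever $g'<0$.

On $[0,\delta]$, the curve $g$ rises by at most $4f(\delta)$, with slope at most $4f(\delta)/\delta$. On $[b,1]$ it rises by at most $4f(b)$, with slope at most $4f(b)/b$. By (4) and (5), each rise contributes at most $CJ$ to $\mathcal I(g)$.

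*Smaller budgets.* Let $u_1=\min\{b,j/e\}$ and suppose $\delta<u_1$. Put $h(u)=pu+g(u)$. On $[\delta,u_1]$ we have $t\ge1$, so Lemma 11(c) gives $h\le4F\le CJ/t$. Hence $0\le h'\le h/u\le Cpe^t$. By (3) and integration by parts,

$$
\int_\delta^{u_1}\varphi(g')\,du\le\int_\delta^{u_1}\bigl((t+C)h'+2p\bigr)\,du\le CJ+\int_\delta^{u_1}h\,\frac{du}u .
$$

Now apply (12). Its last two terms contribute at most $f(\delta)t(\delta)\le CJ$ and $2f(b)u_1/b\le2f(u_1)\le CJ$.

This leaves $\int F\,dt$. The range $1\le t\le\tau$ contributes at most $J$, because $F\le p$. The range $t\ge\ell$ contributes at most $J$, because $F\le u=Je^{\ell-t}$. On the remaining range we use Lemma 11(c). The total is at most $J(L'+C)$, where $A'$ and $L'$ denote the integrals (2) with $W$ replaced by $[\delta,b]$.

*Larger budgets.* Let $u_0=\max\{\delta,j/e\}$ and suppose $u_0<b$. Put $x=\max\{g',0\}$. On $[u_0,b]$, Lemma 11(a) and (11) give $x(u)\le g(u)/u\le C\sigma/\sqrt u$. Lemma 11(a) and (12) give

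$$
\int_{u_0}^ux\ \le\ \int_{u_0}^uy+C\sigma\sqrt{u_0},\qquad y(u):=\frac\sigma{2\sqrt u}+\frac{C\sigma}{\sqrt b}.
$$

The function $x+y$ is nonnegative, nonincreasing and at most $C\sigma/\sqrt{u_0}$. The second mean value theorem therefore gives $\int_{u_0}^b(x+y)(x-y)\le C\sigma^2$. Consequently,

$$
\int_{u_0}^bx^2\le\frac{\sigma^2}4\ln\frac b{u_0}+C\sigma^2,\qquad
\int_{u_0}^b\frac{x^3}p\le\frac{C\sigma^3}{p\sqrt{u_0}}\le C\sigma^2 .
$$

By (4), $\int_{u_0}^b\varphi(\rho x)\le\rho^2J(A'+C)$.

*Conclusion.* We have shown $\mathcal I(\rho g)\le J(A'\rho^2+L'\rho+C\rho)$. The set $[\delta,b]\setminus W$ is covered by a bounded number of intervals of bounded logarithmic length, together with $[e^{-2j-2},1]$ and $(0,32J]$. Each of these contributes $O(1)$ to both integrals in (2):

- Both integrands are at most $1/\alpha$, which handles the intervals of bounded logarithmic length.
- On $[e^{-2j-2},1]$ we have $t\le5\tau$. The contribution to $A'$ vanishes unless $j\le1$, and is then at most $1$.
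- On $(0,32J]$, only $[j,16j]$ and $[J,32J]$ contribute.

Hence $A'\le A+C$ and $L'\le L+C$. ∎

### A.4 Proof of Corollary 5

The first two claims follow by setting $\rho=1$ and evaluating (2). For the third, let $\rho_0=2/(L+\sqrt{L^2+4A})$. This solves $A\rho^2+L\rho=1$ and tends to $0$. For fixed $\epsilon\in(0,1)$, Theorems 3 and 4 give

$$
\Psi((1-\epsilon)\rho_0)\le1-\epsilon+o(1),\qquad \Psi((1+\epsilon)\rho_0)\ge1+\epsilon-o(1).
$$

So $\rho^\star/\rho_0$ eventually lies in $[1-\epsilon,1+\epsilon]$. ∎

### A.5 Proof of Theorem 6

If $\lambda\ge\lambda_0$ are admissible, then $\lambda'$ majorizes $\lambda_0'$. The Hardy–Littlewood–Pólya inequality [10] then gives $\mathcal I(\lambda)\ge\mathcal I(\lambda_0)$. By concavity, every feasible curve lies above $f_{a,b}$, so $f_{a,b}$ is optimal.

Since $q<1$ and $r>0$ on $[a,b]$, the information constraint is active there:

$$
\alpha\,d(q\|p)+(1-\alpha)\,d(r\|p)=J.\tag{13}
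$$

As $\partial_yI_2>0$, the implicit function theorem shows that $f$ is smooth on this interval. Put $s=p+f'$, which lies in $[r,q]$ by concavity. Then $\alpha q'=s-q$ and $(1-\alpha)r'=r-s$. The identity $d(s\|p)=d(x\|p)+(s-x)\,\partial_xd(x\|p)+d(s\|x)$ gives

$$
\frac d{d\alpha}\bigl[\alpha\,d(q\|p)\bigr]=d(s\|p)-d(s\|q),\qquad
\frac d{d\alpha}\bigl[(1-\alpha)\,d(r\|p)\bigr]=d(s\|r)-d(s\|p).
$$

By (13), these derivatives sum to zero. So $d(s\|q)=d(s\|r)=\mathrm{Ch}(q,r)$. Integrating the first derivative yields

$$
\begin{aligned}
\mathcal I(f_{a,b})&=a\,d(q(a)\|p)+\int_a^bd(s\|p)\,d\alpha+(1-b)\,d(r(b)\|p)\\
&=b\,d(q(b)\|p)+(1-b)\,d(r(b)\|p)+\int_a^b\mathrm{Ch}(q,r)\,d\alpha .
\end{aligned}
$$

Apply (13) at $\alpha=b$ to finish. ∎

### A.6 Proof of Proposition 7

By the same majorization argument, $\rho_\infty$ solves $\mathcal I(\rho f_{a,b})=J$. As $J\to0$, Lemma 11(a) shows that $q,r\to p$ uniformly on $[a,b]$, so Theorem 6 applies.

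Near $p$ we have $d(x\|y)\sim(x-y)^2/(2v)$. Thus (13) and the equation $d(s\|q)=d(s\|r)$ give, uniformly on $[a,b]$,

$$
f(\alpha)\sim\sigma\sqrt{\alpha(1-\alpha)},\qquad
s=\frac{q+r}2+o(\sigma),\qquad
\mathrm{Ch}(q,r)\sim\frac{(q-r)^2}{8v}\sim\frac J{4\alpha(1-\alpha)}.\tag{14}
$$

Also $\mathcal I(\rho f_{a,b})\sim\rho^2\mathcal I(f_{a,b})$, uniformly in $\rho\le1$. Integrating the last expression in (14) gives the limit of $\rho_\infty$. The first two give $f'=\sigma(1-2\alpha)/(2\sqrt{\alpha(1-\alpha)})+o(\sigma)$, which is the stated shape. ∎

### A.7 Proof of Lemma 9

Let $N$ be the sum of $T_i-p$ over the union of the two verified sets. Reveal this union by running the first policy and then the second, reusing types already seen. The partial sums over newly revealed records form a martingale with at most $B+B'$ steps, each of conditional variance $v$. Its value after $B$ steps is $M$. Hence

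$$
\mathbb E[NM]=\mathbb EM^2=vB,\qquad \mathbb EN^2\le v(B+B').
$$

Running the policies in the other order gives $\mathbb E[NM']=\mathbb EM'^2=vB'$. Applying Cauchy–Schwarz to $N$ and $M-M'$, we get

$$
v^2(B-B')^2\le v(B+B')\bigl(v(B+B')-2\,\mathbb E[MM']\bigr).
$$

This rearranges to the claim. ∎

### A.8 Proof of Theorem 10

Put $n=\lfloor K/2\rfloor$ and $H=\sum_{B\le n}1/B$. Limits are taken as $J\to0$ with $p$ and $K$ fixed.

*Lower bound.* Consider feasible screens with $\mathrm I(T^K;Z)=\Gamma KJ$. We may assume that $\Gamma$ stays bounded. Include the policies' private randomness in $Z$, which leaves the information unchanged.

Let $M_B$ be the centered hit count of the policy with budget $B$, and put $R=\sum_{B\le n}B^{-3/2}M_B$. By (8) and (14),

$$
\mathbb ER\ge\sigma\sqrt K\sum_{B\le n}\frac{1-B^{-1/2}-B/K-o(1)}B\ge\sigma\sqrt K\,(H-C-o(1)).
$$

Now fix $Z=z$, and run the resulting deterministic policies on types drawn from the prior $P$. Then $R$ has mean zero, and Lemma 9 gives

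$$
\mathrm{Var}_P(R)\le2v\sum_{B,B'\le n}\frac1{\sqrt{BB'}\,(B+B')}
\le2v\sum_{B\le n}\frac1{\sqrt B}\int_0^\infty\frac{dx}{\sqrt x\,(B+x)}=2\pi vH .
$$

Apply (6) with $Q$ the posterior given $z$, and average over $z$. This gives $\mathbb ER\le\sigma\sqrt K\sqrt{2\pi H\Gamma}+O_K(\Gamma J)$. Since $J=o(\sigma)$, we conclude that $\Gamma\ge H/(2\pi)-C-o(1)$.

*Upper bound: the screen.* Consider slots $1,\dots,K$ holding i.i.d. types. For each $m\in\{1,4,16,\dots\}$ with $4m\le n$, form the blocks

$$
X=(m,2m],\qquad Y=(2m,3m],\qquad Y'=(3m,4m].
$$

Let $M_X$ be the centered sum over $X$. The *reference order* reads the slots from left to right, except that it reads $Y'$ before $Y$ when $M_X<0$. Let $\xi_1,\dots,\xi_K$ be the centered types in the order read. The map from slot contents to the sequence read is a bijection of $\{0,1\}^K$ that preserves the number of ones. In particular, the $\xi_k$ are i.i.d.

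Let $\gamma\in(0,1/2]$ and $B_0\ge4$ be constants chosen below. Define

$$
\theta_1=\sqrt{B_0},\qquad \theta_k=(1-\gamma)(\sqrt k-\sqrt{k-1})\quad(2\le k\le n).
$$

Let $\theta_{n+1}=\dots=\theta_K$ be such that $\sum_k\theta_k=0$. Put $S=\sum_k\theta_k\xi_k$ and $\epsilon=\sqrt{2JK/v}$.

The screen outputs an assignment of records to slots, choosing each assignment with probability $(1+\epsilon S)/K!$. These numbers are nonnegative for small $J$. They sum to one because, given the number of ones, the $\xi_k$ are exchangeable and $\sum_k\theta_k=0$.

The output is marginally uniform. Given the output, the slot contents have density $1+\epsilon S$ with respect to the prior. From now on, expectations are under the prior. We have

$$
\frac{\mathrm I(T^K;Z)}{KJ}=\frac{\mathbb E[(1+\epsilon S)\ln(1+\epsilon S)]}{KJ}\ \longrightarrow\ \sum_k\theta_k^2\le\frac{(1-\gamma)^2}4\ln K+CB_0 .\tag{15}
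$$

A policy on the slots with centered hit count $M$ has leverage $\epsilon\,\mathbb E[SM]$. By (14), for small $J$ we have $\Lambda^\star(B)\le Kf(B/K)\le\sigma\sqrt{KB}=\epsilon v\sqrt B$. It therefore suffices to find, for each $B\le n$, a policy with

$$
\mathbb E[SM]\ge v\sqrt B .\tag{16}
$$

*Upper bound: the policies.* Following the reference order gives $\mathbb E[SM]=v\sum_{k\le B}\theta_k$. This is at least $v\sqrt B$ for $B\le B_0$, and at least $(1-\gamma)v\sqrt B$ for all $B\le n$.

For $B_0<B\le n$, take the blocks with $4m\le B<16m$. Let $Y_i$ and $Y_i'$ be the types in the $i$-th slots of $Y$ and $Y'$. Define

$$
D=\sum_{i=1}^m(\theta_{2m+i}-\theta_{3m+i})(Y_i-Y_i'),\qquad \mathcal E=\{D\le-10\sqrt v\}.
$$

The policy first verifies the slots in $[1,4m]\setminus X$. It then follows steps $4m+1,\dots,B$ of the reference order, which do not depend on $X$. On the event $\mathcal E$ it continues with steps $B+1,\dots,B+m$, and otherwise it verifies $X$. It uses exactly $B$ verifications, and

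$$
M=\sum_{k\le B}\xi_k+\mathbf 1_{\mathcal E}\,(M_{\rm new}-M_X),\qquad M_{\rm new}:=\sum_{k=B+1}^{B+m}\xi_k .
$$

The coefficients of $D$ lie in $[1/(60\sqrt m),\,1/\sqrt m]$. By the Berry–Esseen theorem, there are an absolute $c_1>0$ and an $m_0(p)$ such that, for all $m\ge m_0(p)$ and all $\gamma\le1/2$,

$$
\mathbb P(\mathcal E)\ge c_1,\qquad \mathbb E[\max\{M_X,0\}]\ge0.3\sqrt{vm}.
$$

Choose $B_0=16m_0(p)$, so that these bounds apply.

Since $n\ge B_0$, every $\theta_k$ is at least $-2/\sqrt n\ge-1/\sqrt m$. The summands of $M_{\rm new}$ are independent of the other $\xi_k$, which determine $\mathcal E$. Hence

$$
\mathbb E[S\,\mathbf 1_{\mathcal E}M_{\rm new}]=\mathbb P(\mathcal E)\,v\sum_{k=B+1}^{B+m}\theta_k\ge-\mathbb P(\mathcal E)\,v\sqrt m .
$$

Next, $S=\sum_{k\in X}\theta_k\xi_k+\mathbf 1\{M_X\ge0\}D+S_0$, where $S_0$ and $D$ do not depend on the types in $X$. Therefore

$$
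\mathbb E[S\,\mathbf 1_{\mathcal E}M_X]=\mathbb P(\mathcal E)\,v\sum_{k\in X}\theta_k+\mathbb E[\max\{M_X,0\}]\;\mathbb E[D\mathbf 1_{\mathcal E}]\le(1-3)\,\mathbb P(\mathcal E)\,v\sqrt m .
$$

Combining these bounds and using $\sqrt m\ge\sqrt B/4$ gives

$$
\mathbb E[SM]\ge(1-\gamma)v\sqrt B+c_1v\sqrt m\ge\Bigl(1-\gamma+\frac{c_1}4\Bigr)v\sqrt B .
$$

The choice $\gamma=c_1/4$ yields (16). The upper bound now follows from (15), with $c=\gamma/4$. ∎
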